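# On the Price of Strategic Corpus Enrichment under General Rankers

Claude

*Autonomous unpublished manuscript*

## Abstract

Corpus enrichment stabilizes competition among content creators by adding static documents while leaving the ranker untouched. Nachimovsky and Tennenholtz showed that when each query concerns its own single topic, enrichment yields a pure Nash equilibrium in which the real publishers keep all of the traffic. We determine, up to a constant factor, how much traffic symmetric publishers can be guaranteed under general rankers.

Exact stability can cost almost everything. For every number $n\ge2$ of publishers and every $\delta>0$, we construct a game with the same budgeted documents and an inner-product ranker in which, under every enrichment, every pure Nash equilibrium leaves the publishers at most a $\delta$ share of the traffic.

For approximate stability there is a universal guarantee. Consider any ranker that scores document-query pairs, any finite query distribution, and publishers who share a finite set of documents. Some enrichment, which may randomize ties with static documents, admits a pure profile in which every publisher earns at least $1-\varepsilon$ times its best-response utility and the publishers keep an $\varepsilon$ share of the traffic. For $n\ge 2$, no guarantee above $9\varepsilon$ is possible. For publishers with different finite document sets, the same tradeoff holds when regret is measured in aggregate.

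## 1 Introduction

Publishers in search and recommendation systems edit their documents in order to be ranked first. When the system shows the highest-scoring document, the resulting game often has no pure Nash equilibrium, and the corpus may never settle (Nachimovsky et al. 2024). The common remedy is to change the ranking rule (Ben-Basat, Tennenholtz, and Kurland 2017; Ben-Porat and Tennenholtz 2018; Madmon et al. 2023). Without intervention, positive results need additional structure. Examples are a population of publishers that is large relative to the number of the users' favorite documents (Núñez and Scarsini 2016; Frongillo et al. 2026) and, for approximate equilibria, a one-dimensional content space (Bhaskar and Pyne 2024).

Nachimovsky and Tennenholtz (2024) proposed a different remedy, *corpus enrichment*. The system keeps its ranker and plants static documents, which act as reserve scores. In their model a document divides a unit budget among topics, and every query concerns exactly one topic, as in the Colonel Blotto game. There enrichment is free: it creates a pure equilibrium in which no static document is ever shown. They also suggest studying enrichment in which static documents are allowed to win.

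The appeal of the method is that a system can keep the ranker it already has. Deployed rankers, however, do not treat queries as separate battlefields. In the standard embedding models the score is an inner product, and one edit affects many queries (Hron et al. 2023; Jagadeesan, Garg, and Steinhardt 2023). The central question about corpus enrichment is therefore whether it works for general rankers.

Existence of an equilibrium is not the issue, because unbeatable static documents make every profile an equilibrium. The issue is *exposure*, the share of traffic that still reaches the real publishers. We show that in the worst case stability and exposure are exchanged at a linear rate. Call a pure profile an $\varepsilon$-equilibrium if every publisher earns at least $1-\varepsilon$ times what a best response would earn. Let $X_n^*(\varepsilon)$ be the exposure that enrichment can guarantee at an $\varepsilon$-equilibrium in all finite symmetric games with $n$ publishers, where ties with static documents may be randomized. Our main result is

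$$\varepsilon\;\le\;X_n^*(\varepsilon)\;\le\;9\varepsilon\qquad\text{for all } n\ge2 \text{ and } \varepsilon\in[0,1).$$

The closest techniques come from committee elections. There one seeks $n$ candidates such that few voters prefer any one outsider to all of them (Elkind, Lang, and Saffidine 2015; Aziz et al. 2017). Our positive results build on a fixed-point lemma of Song, Nguyen, and Lin (2026), as presented by Charikar, Ramakrishnan, and Wang (2026), and on a recursion of Jiang, Munagala, and Wang (2020). These works bound what an outsider can win, whereas an equilibrium must also secure enough for every insider. The lower bounds of Elkind et al. and Jiang et al. imply that full exposure is sometimes impossible. Our negative result needs instability that survives the removal of almost any share of the users, and it requires a new construction.

Our contributions are the following:

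- We prove that exact stability may leave the publishers arbitrarily little exposure. The only change to the model of Nachimovsky and Tennenholtz is that a query may involve several topics. The result holds against any number of static documents of any quality, and against randomized enrichment.
- We introduce *balanced corpus enrichment*. In every finite symmetric game it yields an $\varepsilon$-equilibrium with exposure $\varepsilon$, which is optimal in the worst case up to a constant factor. Under this enrichment, fair approximate best-response dynamics converge from every starting point.
- If static documents are copies of feasible documents with some scores lowered, then $O(\frac n\varepsilon\log\frac2\varepsilon)$ of them give an $\varepsilon$-equilibrium with exposure at least $\varepsilon/2$ in every finite symmetric game. For small $\varepsilon$, some games require $\Omega(n/\varepsilon)$.
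- For publishers with different finite document sets, we obtain the same tradeoff for aggregate regret. We also give a guarantee for each publisher, which loses a factor of $n$ in exposure.

## 2 Model

### 2.1 General Ranking Game

A *ranking game* has $n$ publishers and a finite set $Q$ of queries, with positive weights $\mu_q$ that sum to one. Publisher $i$ chooses a document $d_i$ from a nonempty set $D_i$. An arbitrary retrieval function gives document $d$ the score $r(d,q)\in[0,1]$ on query $q$. We write $s=(d_1,\dots,d_n)$ for a profile and $s_{-i}$ for the documents of all publishers other than $i$.

The game is *symmetric* if all $D_i$ equal one set $D$. It is *finite* if all $D_i$ are finite, as they are for texts of bounded length or embeddings of bounded precision.

An important example is the *topic game*. Documents lie in

$$\Delta_m=\Big\{d\in[0,1]^m:\ \sum_j d^j\le1\Big\},$$

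queries are vectors in $[0,1]^m$ (repetitions are allowed), and $r(d,q)=\langle d,q\rangle$. When the queries are the $m$ unit vectors with equal weights, this is the game of Nachimovsky and Tennenholtz with peak $p=1$.

### 2.2 Corpus-Enriched Ranking Game

Static documents affect the publishers only through their highest score on each query. Following Nachimovsky and Tennenholtz, we represent them by thresholds. We return to the number of documents in Section 5.2.

An *enrichment* gives every query a threshold $t_q\in\mathbb R$ and a tie-breaking probability $\alpha_q\in[0,1]$. Independently for each publisher, its document $d$ is *admitted* on query $q$ with probability

$$\pi(d,q)=\begin{cases}1,& r(d,q)>t_q,\\ \alpha_q,& r(d,q)=t_q,\\ 0,& r(d,q)<t_q.\end{cases}$$

The highest-scoring admitted document is shown, with ties broken uniformly. If none is admitted, the static document is shown. The shown document always has the highest score in the enriched corpus, so the ranker is never overruled.

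The model of Nachimovsky and Tennenholtz is the case $\alpha\equiv1$. Our negative results cover that case, and Proposition 5.4 transfers our main positive result to it for rankers without ties, with a small additive loss.

### 2.3 Stability and Exposure

The *utility* $U_i(s)$ is the probability that $d_i$ is shown on a query drawn from $\mu$. The best-response utility is $B_i(s)=\sup_{d\in D_i}U_i(d,s_{-i})$.

**Definition 1 (Approximate equilibrium).** A profile $s$ is an *$\varepsilon$-equilibrium* if $U_i(s)\ge(1-\varepsilon)B_i(s)$ for all $i$. It is an *aggregate $\varepsilon$-equilibrium* if $\sum_iU_i(s)\ge(1-\varepsilon)\sum_iB_i(s)$.

The first condition implies the second. At $\varepsilon=0$, both say that $s$ is a pure Nash equilibrium.

**Definition 2 (Exposure).** The *exposure* of $s$ is

$$X(s)=\sum_iU_i(s)=\sum_q\mu_q\Big(1-\prod_i\big(1-\pi(d_i,q)\big)\Big).$$

For a given game, take the supremum of $X(s)$ over all enrichments and all of their $\varepsilon$-equilibria. We denote by $X^*_n(\varepsilon)$ the infimum of this quantity over all finite symmetric games with $n$ publishers.

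All proofs appear in the appendices.

## 3 Preliminaries

We use Kakutani's fixed-point theorem and the following inequality.

**Theorem 3.1 (Harris 1960).** *Under a product measure on a finite product of finite ordered sets, increasing events $A_1,\dots,A_n$ satisfy $\Pr[\bigcap_iA_i]\ge\prod_i\Pr[A_i]$.*

**Notations.** Fix an enrichment. The *reach* of a document is $R(d)=\sum_q\mu_q\pi(d,q)$, its utility in the absence of competitors. In a finite game let $\tau_i=\max_{d\in D_i}R(d)$. For a distribution $\sigma$ over documents, let $\pi(\sigma,q)=\mathbb E_{d\sim\sigma}\,\pi(d,q)$.

Let $X(s_{-i})$ be the exposure when publisher $i$ is absent. The *marginal contribution* $M_i(s)=X(s)-X(s_{-i})$ is the probability that $d_i$ is the only admitted document. Hence

$$M_i(s)\le U_i(s)\le B_i(s)\le\tau_i.\tag{1}$$

**Definition 3 (Balanced enrichment).** An enrichment of a finite game is *$\beta$-balanced* if there are distributions $\sigma_i$ over $D_i$ such that:

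- each $\sigma_i$ is supported on documents of reach $\tau_i$;
- $\sum_i\pi(\sigma_i,q)=\beta$ for every query $q$.

Averaging the second condition over the queries gives

$$\sum_i\tau_i=\beta.\tag{2}$$

**Lemma 3.2.** *Let $G$ be a finite ranking game.*

1. *For every $\beta\in[0,n]$ there is a $\beta$-balanced enrichment.*
2. *If $G$ is symmetric, then for every $\varepsilon\in(0,1)$ there is a balanced enrichment with $\sigma_1=\dots=\sigma_n$ and $\max_sX(s)=\varepsilon$.*

*In both cases, each $t_q$ is the score of some feasible document on $q$.*

For a single publisher, the first part is essentially the lemma of Song, Nguyen, and Lin (2026). The second part makes $\beta$ a variable of the fixed point, in order to control the exposure of all profiles at once.

## 4 The Limits of Corpus Enrichment

### 4.1 Equilibrium

**Theorem 4.1.** *For every $n\ge2$ and $\delta>0$, there are a number of topics $m$ and finitely many equally weighted queries in $[0,1]^m$ with the following property. Let $D$ be $\Delta_m$, or any subset of it that contains the unit vectors, and consider the symmetric topic game on $D$. For every $\varepsilon\in[0,1)$ and every enrichment, every aggregate $\varepsilon$-equilibrium $s$ satisfies*

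$$X(s)\le\frac{4n}{n-1}\cdot\frac{\varepsilon}{1-\varepsilon}+\delta.$$

*In particular, every pure Nash equilibrium has exposure at most $\delta$. The same holds if the enrichment is drawn from a known distribution after the publishers move, with utilities and exposure taken in expectation.*

The idea is to make overlap between documents both unavoidable and exploitable. Any $n$ documents will overlap at least as much as independent random sets do, so together they waste some of their strength. A deviator recombines them into a single document and spends the saved strength on outbidding them. In this way it wins more than a $1/n$ share of the queries that reach real publishers, however the mediator chose those queries.

The difficulty is that the recombined documents are strategies too. We need a finite family that is closed under recombination and in which overlap remains unavoidable. Truncating the ancestry of a document provides finiteness, and building it from monotone events preserves the overlap.

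### 4.2 Construction

Fix a rational $\theta\in(0,1)$ and positive integers $L$ and $N$. Define

$$a_k=\theta^k,\qquad F_k=1-(1-a_k)^n\quad(0\le k\le L),\qquad p_k=\frac{a_k}{F_{k-1}}\quad(1\le k\le L).$$

The numbers $p_k$ are rational, and we show in Appendix B that $1>p_1\ge\dots\ge p_L>0$. Let $b$ be a common denominator.

**Queries.** There is one query for each $\omega\in\Omega=\{1/b,2/b,\dots,1\}^N$, and all have equal weight. Thus the coordinates of a random query are independent, and $\Pr[\omega_\lambda\le p_k]=p_k$ for every coordinate $\lambda$.

**Topics.** A *tree* is a complete ordered $n$-ary tree whose vertices carry labels from $\{1,\dots,N\}$, with no label repeated along a path from the root to a leaf. There is one topic for each tree with $L$ layers.

**Levels.** Let $E_0(T)=\Omega$ for every tree $T$, including the empty one. If $T$ has at least $k\ge1$ layers, root label $\lambda$, and subtrees $T^1,\dots,T^n$ below the root, let

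$$E_k(T)=\{\omega:\omega_\lambda\le p_k\}\cap\bigcup_{j=1}^nE_{k-1}(T^j).\tag{3}$$

The *level* $\ell(T,\omega)$ of topic $T$ on query $\omega$ is the largest $k\le L$ with $\omega\in E_k(T)$.

**Scores.** Let $m$ be the number of topics and let $\kappa=1/(2m)$. The coordinate of query $\omega$ on topic $T$ is $1-\kappa^{\ell(T,\omega)+1}$.

The next lemma is the core of the proof. The function $w$ stands for the traffic that the mediator leaves to the publishers, and it is completely arbitrary.

**Lemma 4.2 (Recombination).** *For every $n\ge2$ and $\eta>0$, the parameters $\theta,L,N$ can be chosen so that the following holds. For any topics $T_1,\dots,T_n$ and any $w:\Omega\to[0,1]$ with mean $x$, there is a topic $T$ such that*

$$\mathbb E\Big[w(\omega)\cdot\mathbf 1\big\{\ell(T,\omega)>\max_i\ell(T_i,\omega)\big\}\Big]\ge\frac1n\Big(x+\frac{n-1}{4n}x^2\Big)-\eta.$$

The scores are chosen so that mixing topics never gains a full level, which turns the lemma into Theorem 4.1. Reading topics as candidates and queries as voters also gives a voting paradox that no large part of the electorate escapes.

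**Corollary 4.3.** *For every $n\ge2$ and $\delta>0$ there is a finite election with strict rankings and the following property. For every group $W$ of more than a $\delta$ fraction of the voters and every committee of $n$ candidates, more than $|W|/n$ members of $W$ prefer one common candidate to every member of the committee.*

For $n=2$, no such group has a Condorcet winning set of size two.

## 5 Balanced Corpus Enrichment

In this section and the next, $G$ is a finite symmetric game with an arbitrary ranker, and $\varepsilon\in(0,1)$. We call the enrichment of Lemma 3.2(2) the *$\varepsilon$-calibrated enrichment*, and we write $\tau$ for its maximum reach.

### 5.1 Equilibrium

Calibration ensures that a $1-\varepsilon$ share of the traffic is unclaimed at every profile. Balance ensures that the strongest documents are spread evenly over the queries. Together they imply that a publisher can always do almost optimally on unclaimed traffic alone.

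**Lemma 5.1.** *Under the $\varepsilon$-calibrated enrichment, $\varepsilon\le n\tau\le\ln\frac1{1-\varepsilon}$. Moreover, for every profile $s$ and publisher $i$, some $d\in D$ satisfies $M_i(d,s_{-i})\ge(1-\varepsilon)\tau$.*

As in the utility games of Vetta (2002), each publisher earns at least its marginal contribution. Exposure can therefore serve as an approximate potential.

**Theorem 5.2.** *Let $G$ be a finite symmetric ranking game and let $\varepsilon\in(0,1)$. Under the $\varepsilon$-calibrated enrichment, every profile of maximum exposure is an $\varepsilon$-equilibrium, and its exposure is exactly $\varepsilon$.*

For example, the publishers can keep half of the traffic while none of them can more than double its utility. This holds regardless of the ranker and of the numbers of queries, documents and publishers. Combining Theorems 4.1 and 5.2 gives the main result.

**Theorem 5.3.** *For every $n\ge2$ and $\varepsilon\in[0,1)$,*

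$$\varepsilon\le X^*_n(\varepsilon)\le\min\Big\{1,\ \frac{4n}{n-1}\cdot\frac{\varepsilon}{1-\varepsilon}\Big\}\le9\varepsilon.$$

Randomized tie-breaking can be dropped at little cost if the ranker has no ties and each query is rare.

**Proposition 5.4.** *In the setting of Theorem 5.2, suppose that distinct documents have distinct scores on every query, and let $\mu_{\max}=\max_q\mu_q$. Then there are an enrichment with $\alpha\equiv1$ and a profile $s$ such that $U_i(s)\ge(1-\varepsilon)B_i(s)-\mu_{\max}$ for all $i$, and $X(s)\ge\varepsilon-n\mu_{\max}$.*

### 5.2 Number of Static Documents

Counting static documents requires an assumption about what the mediator can produce. A *trimmed copy* of $d\in D$ is a static document whose score on each query $q$ is a number in $[0,r(d,q)]$ chosen by the mediator. In the Blotto model, trimming amounts to lowering coordinates. For a general ranker, it amounts to capping the scores of the mediator's own documents. An enrichment is *realized* by a set of static documents if each $t_q$ is their highest score on $q$.

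**Theorem 5.5.**

1. *For every finite symmetric game and every $\varepsilon\in(0,1)$, some enrichment realized by $O(\frac n\varepsilon\log\frac2\varepsilon)$ trimmed copies has an $\varepsilon$-equilibrium with exposure at least $\varepsilon/2$. The implied constant is absolute.*
2. *For every $n\ge2$ and $\varepsilon\in(0,\frac12]$, there is a finite symmetric game in which an enrichment realized by $K$ trimmed copies has an $\varepsilon$-equilibrium only if $K\ge\frac n{21\varepsilon}-n$.*

Thus, for fixed $\varepsilon$, a number of static documents linear in $n$ still suffices, however many queries there are.

### 5.3 Social Welfare

Since queries now carry weights, we measure user welfare by the expected score of the shown document, real or static:

$$SW(s)=\sum_q\mu_q\max\{t_q,\max_ir(d_i,q)\}.$$

Let $\mathrm{OPT}$ be the highest expected score that a planner could achieve with $n$ documents from $D$ and no enrichment.

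**Lemma 5.6.** *Under the $\varepsilon$-calibrated enrichment, every profile satisfies $SW(s)\ge\mathrm{OPT}-\ln\frac1{1-\varepsilon}$.*

For small $\varepsilon$, the cost of stability therefore falls on the publishers, provided that users value a static document according to its score.

## 6 Best-Response Dynamics

Nachimovsky and Tennenholtz prove convergence for publishers who choose among their best responses with regard for the competitors they harm. We use an approximate analogue of that assumption. A document $d$ is an *$\varepsilon$-best response* of $i$ if $U_i(d,s_{-i})\ge(1-\varepsilon)B_i(s)$.

**Definition 4 (Fair step).** In a *fair step*, a publisher with $U_i(s)<(1-3\varepsilon)B_i(s)$ switches to an $\varepsilon$-best response. Among its $\varepsilon$-best responses, it chooses one that maximizes the total utility of the other publishers.

**Theorem 6.1.** *Let $G$ be a finite symmetric game and let $\varepsilon\in(0,\frac13)$. Under the $\varepsilon$-calibrated enrichment, every sequence of fair steps, from any profile and in any order, has length at most $\frac n{\varepsilon(1-\varepsilon)}$. A profile at which no fair step is available is a $3\varepsilon$-equilibrium with exposure at least $(1-3\varepsilon)(1-\varepsilon)\varepsilon$.*

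The proof shows that a fair step draws most of its utility from unclaimed traffic, so it raises exposure by a fixed amount. The thresholds are set once, and the mediator need not recommend documents to anyone.

## 7 Heterogeneous Publishers

We now let the sets $D_i$ differ arbitrarily, which captures differences in budget and expertise. Drawing each document independently from $\sigma_i$ under a balanced enrichment gives the following.

**Theorem 7.1.** *Let $G$ be any finite ranking game.*

1. *For every $\gamma\in(0,1)$ there are an enrichment and a profile $s$ with $X(s)\ge\gamma$ and $\sum_iB_i(s)\le\ln\frac1{1-\gamma}$. In particular, for every $\varepsilon\in(0,1)$, some enrichment has an aggregate $\varepsilon$-equilibrium with exposure at least $\varepsilon$.*
2. *For every $\varepsilon\in(0,1)$, some enrichment has an $\varepsilon$-equilibrium with exposure at least $(1-\varepsilon)\varepsilon/n$.*

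Theorem 4.1 applies to aggregate equilibria, so the linear rate in the first part is optimal. More precisely, $\ln\frac1{1-\gamma}=\gamma+\gamma^2/2+O(\gamma^3)$. As $\varepsilon\to0$, the worst-case exposure of aggregate $\varepsilon$-equilibria therefore lies between $(2-o(1))\varepsilon$ and $(\frac{4n}{n-1}+o(1))\varepsilon$.

## 8 Discussion

Corpus enrichment is free in the Blotto model, but this does not extend to general rankers. Once queries may share topics, exact stability can require the mediator to serve almost all users itself. What extends to all finite symmetric games is a tradeoff: tolerating a relative regret of $\varepsilon$ secures a $\Theta(\varepsilon)$ share of the traffic for the publishers in the worst case.

Our results have several limitations. The game of Theorem 4.1 has a very large number of topics, and low-dimensional games may behave much better. The balanced enrichment requires knowledge of the game and comes from a fixed-point theorem, so we do not provide an efficient algorithm. Convergence is proved only for fair steps. Two questions that we leave open are the exact constant in Theorem 5.3 and whether the factor $1/n$ in Theorem 7.1(2) can be removed.

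## A Omitted Proofs from Section 3

**Proof of Lemma 3.2.** For a query $q$, let $v_1<\dots<v_{V_q}$ be the distinct scores of the documents in $\bigcup_iD_i$. For $z_q\in[0,V_q]$, admit a document of score $v_k$ with probability $\min\{1,\max\{0,k-z_q\}\}$. When $z_q\in[k-1,k]$, this is the enrichment $t_q=v_k$, $\alpha_q=k-z_q$.

Write $\pi_z$ and $R_z$ for the resulting admission probabilities and reach. The probability $\pi_z(d,q)$ depends on $z$ only through $z_q$. It is continuous and nonincreasing in $z_q$, equals $1$ at $z_q=0$, and equals $0$ at $z_q=V_q$.

*Part 1.* Map $(z,\sigma_1,\dots,\sigma_n)$ to the set of all $(z',\sigma_1',\dots,\sigma_n')$ such that:

- $\sum_i\pi_{z'}(\sigma_i,q)=\beta$ for every $q$;
- each $\sigma_i'$ is supported on the maximizers of $R_z$ in $D_i$.

The admissible values of $z'_q$ form a nonempty closed interval, by monotonicity and the intermediate value theorem. The admissible $\sigma'_i$ form a nonempty face of a simplex. The graph is closed by continuity, and the domain is compact and convex. Kakutani's theorem gives a fixed point, which is a $\beta$-balanced enrichment.

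*Part 2.* Let $\Phi(z)$ be the maximum exposure under $z$. It is continuous, as a maximum of finitely many continuous functions. For $\tau\in[0,1]$, map $(z,\sigma,\tau)$ to the set of all $(z',\sigma',\tau')$ such that:

- $\pi_{z'}(\sigma,q)=\tau$ for every $q$;
- $\sigma'$ is supported on the maximizers of $R_z$;
- $\tau'=\min\{1,\max\{0,\tau+\varepsilon-\Phi(z)\}\}$.

Kakutani's theorem applies as before. A fixed point is an $n\tau$-balanced enrichment with a common $\sigma$ and maximum reach $\tau$.

If $\tau=0$, no document is ever admitted. Then $\Phi(z)=0$ and $\tau'=\varepsilon\ne\tau$, a contradiction. If $\tau=1$, some document is always admitted. Then $\Phi(z)=1$ and again $\tau'=\varepsilon\neq\tau$. Hence $0<\tau<1$, and $\tau'=\tau$ forces $\Phi(z)=\varepsilon$. ∎

## B Omitted Proofs from Section 4

For $u\in(0,1]$ define

$$g(u)=\frac{1-(1-u)^{1/n}}{u}.$$

The binomial series $1-(1-u)^{1/n}=\frac un+\frac{n-1}{2n^2}u^2+\cdots$ has nonnegative coefficients. Therefore $g$ is nondecreasing, $g\le g(1)=1$, and

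$$g(u)\ge\frac1n\Big(1+\frac{n-1}{2n}u\Big).\tag{4}$$

Since $g(F_k)=a_k/F_k$, we have

$$p_{k+1}=\theta\,g(F_k)\qquad(0\le k<L).\tag{5}$$

The sequence $F_k$ decreases from $F_0=1$, so $\theta=p_1\ge\dots\ge p_L>0$.

**Lemma B.1.** *Let $0\le k\le L$, and let all trees below have at least $k$ layers.*

1. *$E_k(T)$ is a decreasing event. It is determined by the top $k$ layers of $T$, and it depends only on the coordinates of $\omega$ whose labels appear there.*
2. *If $k\ge1$, then $E_k(T)\subseteq E_{k-1}(T)$.*
3. *$\Pr[E_k(T)]\le a_k$, and $\Pr[\bigcup_{i=1}^nE_k(T_i)]\le F_k$ for any trees $T_1,\dots,T_n$.*

*Proof.* Part 1 follows from (3) by induction on $k$. Part 2 is trivial for $k=1$. For $k\ge2$ it follows from (3), the inequality $p_k\le p_{k-1}$, and induction.

For part 3, the first bound at a given $k$ implies the second at the same $k$. Indeed, the complements of the events $E_k(T_i)$ are increasing. By Theorem 3.1, they all occur with probability at least $(1-a_k)^n$. This holds however the trees share labels.

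The first bound is trivial for $k=0$. For $k\ge1$, the root label of $T$ appears in none of its subtrees, so the two events intersected in (3) are independent. By the second bound at $k-1$, we get $\Pr[E_k(T)]\le p_kF_{k-1}=a_k$. ∎

**Proof of Lemma 4.2.** Choose a rational $\theta\in(0,1)$ with $1-\theta\le\eta/3$. Then choose $L$ with $n\theta^L\le\eta/3$, and an integer $N_0$ with $1/(2\sqrt{N_0})\le\eta/3$. Let $N=N_0+n(1+n+\dots+n^{L-1})$.

Fix $T_1,\dots,T_n$ and $w$, and let $Y(\omega)=\max_i\ell(T_i,\omega)$. By parts 2 and 3 of Lemma B.1,

$$\Pr[Y\ge k]\le F_k\qquad(0\le k\le L).\tag{6}$$

*Step 1: the recombined topics.* By the choice of $N$, there is a set $A$ of $N_0$ labels that appear in none of the $T_i$. For $\lambda\in A$, let $S_\lambda$ be the tree with root label $\lambda$ whose subtrees are $T_1,\dots,T_n$ with their last layers removed. It has $L$ layers and repeats no label along a path, so it is a topic.

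Define $P(\omega)=p_{Y(\omega)+1}$ if $Y(\omega)<L$, and $P(\omega)=0$ otherwise. We claim that

$$\omega_\lambda\le P(\omega)\quad\Longrightarrow\quad\ell(S_\lambda,\omega)>Y(\omega).\tag{7}$$

Since $\omega_\lambda>0$, the premise implies that $k=Y(\omega)$ is less than $L$. Some $i$ has $\omega\in E_k(T_i)$. By Lemma B.1(1), removing the last layer of $T_i$ does not change this event. Together with $\omega_\lambda\le p_{k+1}$, equation (3) gives $\omega\in E_{k+1}(S_\lambda)$, which proves (7).

*Step 2: no choice of $w$ defeats all root labels.* Let

$$Z(\omega)=\frac1{N_0}\sum_{\lambda\in A}\mathbf 1\{\omega_\lambda\le P(\omega)\}.$$

The function $P$ depends only on coordinates outside $A$. Given those coordinates, $Z$ is an average of $N_0$ independent Bernoulli variables with mean $P$. Hence $\mathbb E|Z-P|\le1/(2\sqrt{N_0})\le\eta/3$. Since $0\le w\le1$, we get $\mathbb E[wZ]\ge\mathbb E[wP]-\eta/3$. By (7) and averaging, some $\lambda\in A$ satisfies

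$$\mathbb E\big[w\cdot\mathbf 1\{\ell(S_\lambda,\cdot)>Y\}\big]\ge\mathbb E[wP]-\eta/3.\tag{8}$$

*Step 3: the gain from overlap.* Let $V=F_Y$. By (5) and $g\le1$,

$$P\ge g(V)-(1-\theta)-\mathbf 1\{Y=L\}.$$

By (6), $\Pr[Y=L]\le F_L\le n\theta^L\le\eta/3$. Using (4), we obtain

$$\mathbb E[wP]\ge\frac1n\Big(x+\frac{n-1}{2n}\,\mathbb E[wV]\Big)-\frac{2\eta}3.\tag{9}$$

For $u\in[0,1]$, the event $\{V\le u\}$ is either empty or equal to $\{Y\ge k\}$, where $k$ is the smallest index with $F_k\le u$. So (6) gives $\Pr[V\le u]\le u$. Consequently $\mathbb E[w\mathbf 1\{V>u\}]\ge x-u$, and

$$\mathbb E[wV]=\int_0^1\mathbb E\big[w\mathbf 1\{V>u\}\big]\,du\ge\int_0^x(x-u)\,du=\frac{x^2}2.$$

Substituting this into (9), and then into (8), proves the lemma with $T=S_\lambda$. ∎

Let $e_T$ denote the document that devotes its whole budget to topic $T$.

**Lemma B.2.** *For every $d\in\Delta_m$ there is a topic $T(d)$ such that, for all topics $T$ and queries $\omega$, the inequality $\ell(T,\omega)>\ell(T(d),\omega)$ implies $r(e_T,\omega)>r(d,\omega)$.*

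*Proof.* Increasing coordinates of $d$ does not decrease its scores, so we may assume that they sum to one. Let $T(d)$ be a topic on which $d$ has weight at least $1/m=2\kappa$, and let $k=\ell(T(d),\omega)$. If $\ell(T,\omega)\ge k+1$, then

$$r(d,\omega)=1-\sum_{S}d^S\kappa^{\ell(S,\omega)+1}\le1-2\kappa^{k+2}<1-\kappa^{k+2}\le r(e_T,\omega).\qquad∎$$

**Proof of Theorem 4.1.** Use the parameters of Lemma 4.2 for $\eta=\delta^2/(8n)$, and let $c=\frac{n-1}{4n}\ge\frac18$. Fix an enrichment, possibly random, and a profile $s$. Let $w(\omega)$ be the probability that a real document is shown on query $\omega$. Its mean is $x=X(s)$.

Apply Lemma 4.2 to $w$ and $T(d_1),\dots,T(d_n)$ to obtain a topic $T$. Suppose that publisher $i$ deviates to $e_T$. Consider a query on which the level of $T$ exceeds the levels of all the $T(d_j)$. By Lemma B.2, $e_T$ scores strictly above all of $d_1,\dots,d_n$ on this query.

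Under $s$, a real document could be shown only if the threshold was at most the highest of these $n$ scores. That event therefore has probability at least $w(\omega)$, and whenever it occurs $e_T$ is shown. Hence

$$B_i(s)\ge\frac{x+cx^2}n-\eta\qquad\text{for every } i.$$

If $s$ is an aggregate $\varepsilon$-equilibrium, summing over $i$ gives $x\ge(1-\varepsilon)(x+cx^2-n\eta)$. With $a=\frac{\varepsilon}{c(1-\varepsilon)}$, this rearranges to

$$x^2\le ax+\frac{n\eta}c\le ax+\delta^2.$$

If $x>a+\delta$, then $x(x-a)>\delta^2$, a contradiction. Thus $x\le a+\delta$. ∎

**Proof of Corollary 4.3.** Use the same parameters. The candidates are the topics. Voter $\omega$ ranks them by decreasing level, breaking ties arbitrarily. Apply Lemma 4.2 to the committee and the indicator function of $W$, whose mean is $x>\delta$. Since $cx^2/n>\eta$, the members of $W$ who prefer $T$ to the whole committee form more than an $x/n$ fraction of all voters. ∎

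## C Omitted Proofs from Section 5

**Proof of Lemma 5.1.** Let $\sigma$ be the common distribution, so $\pi(\sigma,q)=\tau$ for all $q$. By (1), every profile has exposure at most $n\tau$, and hence $\varepsilon\le n\tau$.

A profile of $n$ independent samples from $\sigma$ has expected exposure $1-(1-\tau)^n$, which cannot exceed $\varepsilon$. Thus $e^{-n\tau}\ge(1-\tau)^n\ge1-\varepsilon$, which gives the upper bound on $n\tau$.

Finally, for every $s$ and $i$,

$$\mathbb E_{d\sim\sigma}M_i(d,s_{-i})=\sum_q\mu_q\,\pi(\sigma,q)\prod_{j\ne i}\big(1-\pi(d_j,q)\big)=\tau\big(1-X(s_{-i})\big).$$

This is at least $(1-\varepsilon)\tau$, because $X(s_{-i})\le X(s)\le\varepsilon$. ∎

**Proof of Theorem 5.2.** Let $s$ maximize exposure. By calibration, $X(s)=\varepsilon$. For each $i$, the document $d_i$ maximizes $X(\cdot,s_{-i})$, and therefore it maximizes $M_i(\cdot,s_{-i})$. Lemma 5.1 and (1) give

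$$U_i(s)\ge M_i(s)\ge(1-\varepsilon)\tau\ge(1-\varepsilon)B_i(s).\tag{10}$$

So $s$ is an $\varepsilon$-equilibrium. ∎

**Proof of Theorem 5.3.** For $\varepsilon>0$, the lower bound is Theorem 5.2. For $\varepsilon=0$, it is witnessed by an enrichment that admits no document.

For the upper bound, apply Theorem 4.1 with $D$ equal to the finite set of unit vectors, and let $\delta\to0$. For the last inequality, if $\varepsilon\le1/9$ then $\frac{4n}{n-1}\cdot\frac\varepsilon{1-\varepsilon}\le\frac{8\varepsilon}{1-\varepsilon}\le9\varepsilon$. Otherwise $1<9\varepsilon$. ∎

**Proof of Proposition 5.4.** Start from the enrichment and a profile $s$ of Theorem 5.2. For each document $d$ that is played by $h_d\ge1$ publishers, let $Q_d$ be the set of queries on which $d$ is the highest-scoring document of $s$ and $r(d,q)=t_q$. These sets are disjoint because there are no ties. On $Q_d$, the publishers who play $d$ jointly receive

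$$y_d=\sum_{q\in Q_d}\mu_q\big(1-(1-\alpha_q)^{h_d}\big)\le\mu(Q_d).$$

By adding queries one at a time, choose $W_d\subseteq Q_d$ with $y_d-\mu_{\max}\le\mu(W_d)\le y_d$. Reset $\alpha_q$ to $1$ on $\bigcup_dW_d$ and to $0$ elsewhere.

The payoff of a document on a query depends on $\alpha_q$ only when its score equals $t_q$. Therefore each utility at $s$ decreases by an amount between $0$ and $\mu_{\max}$.

Now let $i$ deviate to $d\ne d_i$, and consider the queries with $r(d,q)=t_q$. If $d$ is not played in $s$, the deviator now earns nothing on them. Otherwise it earns $\mu(W_d)/(h_d+1)\le y_d/(h_d+1)$. Before the change, it earned at least

$$\frac1{h_d+1}\sum_{q\in Q_d}\mu_q\big(1-(1-\alpha_q)^{h_d+1}\big)\ge\frac{y_d}{h_d+1}.$$

So $B_i(s)$ does not increase, and both inequalities follow. Finally, since $D$ is finite, the pair $(t_q,\alpha_q=0)$ is equivalent to a slightly higher threshold with $\alpha_q=1$. ∎

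**Proof of Theorem 5.5.**

*Part 1.* Let $\gamma=\varepsilon/2$. Take the $\gamma$-calibrated enrichment $(t,\alpha)$, with distribution $\sigma$ and maximum reach $\tau\ge\gamma/n$. Let $s$ be a profile of maximum exposure. We select static documents in rounds, following the recursive scheme of Jiang, Munagala, and Wang (2020).

In round $0$, say that $d$ *covers* $q$ if $r(d,q)\ge t_q$. A sample from $\sigma$ covers each query with probability at least $\pi(\sigma,q)=\tau$. Hence some $\lceil\tau^{-1}\ln(4/\gamma)\rceil$ documents cover all queries outside a set $Q_1$ with $\mu(Q_1)\le\gamma/4$.

In round $j\ge1$, suppose that $Q_j$ is nonempty and $\mu(Q_j)\le\gamma4^{-j}$. Let $\beta_j=\min\{1,2^j\tau\}$. Apply Lemma 3.2(1) with $\beta=\beta_j$ to the one-publisher game on $Q_j$, with normalized weights. This gives thresholds $t^j_q$ and a distribution over $D$ such that:

- every document scores strictly above $t^j$ on a subset of $Q_j$ of weight at most $\beta_j\mu(Q_j)$, by (2);
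- for each $q\in Q_j$, a sample scores at least $t_q^j$ with probability at least $\beta_j$.

Hence some $\lceil\beta_j^{-1}\ln4\rceil$ documents cover $Q_j$ with respect to $t^j$, except for a set $Q_{j+1}$ with $\mu(Q_{j+1})\le\mu(Q_j)/4$. When $\beta_j=1$, no query is left uncovered. There are thus at most $1+\log_2(1/\tau)$ rounds with $j\ge1$, and together they use $O(1/\tau)$ documents. The total over all rounds is $O(\frac n\varepsilon\log\frac2\varepsilon)$.

Define a new enrichment $(t',\alpha')$ as follows. If $q\in Q_j\setminus Q_{j+1}$ for some $j\ge1$ and $t_q^j<t_q$, set $(t'_q,\alpha'_q)=(t_q^j,0)$. Otherwise keep $(t_q,\alpha_q)$. On every query, some selected document scores at least $t'_q$. So trimming each selected document $d$ to the scores $\min\{r(d,q),t'_q\}$ realizes $t'$.

The reach of any document increases by at most

$$\sum_{j\ge1}\beta_j\,\mu(Q_j)\le\sum_{j\ge1}2^j\tau\cdot\gamma4^{-j}=\gamma\tau.$$

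No utility decreases. Indeed, only the highest-scoring real documents can be shown on a query, they share it equally, and their admission probability has not decreased. By (10) and (1), the new enrichment satisfies $U_i(s)\ge(1-\gamma)\tau$ and $B_i(s)\le(1+\gamma)\tau$. Since $\frac{1-\gamma}{1+\gamma}\ge1-\varepsilon$, the profile $s$ is an $\varepsilon$-equilibrium. Its exposure is at least $\gamma$.

*Part 2.* Take the game constructed for Theorem 4.1 with $\delta=\varepsilon$ and with $D$ the set of unit vectors. Here $\eta=\varepsilon^2/(8n)\le\varepsilon/n$. Let $s$ be an $\varepsilon$-equilibrium under an enrichment realized by $K$ trimmed copies. As in the proof of Theorem 5.3, $X(s)\le9\varepsilon+\delta=10\varepsilon$. Since $\varepsilon\le\frac12$, a publisher $i$ of minimum utility has $B_i(s)\le20\varepsilon/n$.

List the $n+K$ topics that underlie the real and static documents. Assign each query to one entry of this list that has maximum level on it. The $n$ entries with the most assigned weight receive a set $W$ of queries with $\mu(W)\ge n/(n+K)$.

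Apply Lemma 4.2 to these $n$ topics and the indicator function of $W$. It gives a topic whose level exceeds that of the entire list on queries of weight at least $\frac1{n+K}-\eta$. A publisher who deviates to this topic wins all of those queries. Thus $\frac1{n+K}\le\frac{20\varepsilon}n+\eta\le\frac{21\varepsilon}n$, as required. ∎

**Proof of Lemma 5.6.** Every document scores strictly above the threshold on queries of weight at most $\tau$. So the planner's $n$ documents exceed the threshold on queries of weight at most $n\tau\le\ln\frac1{1-\varepsilon}$. On every other query, the shown document scores at least as high as all of the planner's documents. The loss on any query is at most one. ∎

## D Omitted Proofs from Section 6

**Proof of Theorem 6.1.** Consider a fair step of publisher $i$ at $s$, and let $B=B_i(s)$. Define

$$H(d)=U_i(d,s_{-i})-M_i(d,s_{-i}).$$

When $i$ plays $d$, the total utility of the other publishers is $X(s_{-i})-H(d)$. A fair step therefore minimizes $H$ over the $\varepsilon$-best responses.

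By Lemma 5.1 and (1), some document $d^*$ satisfies

$$B\ge U_i(d^*,s_{-i})\ge M_i(d^*,s_{-i})\ge(1-\varepsilon)\tau\ge(1-\varepsilon)B.$$

So $d^*$ is an $\varepsilon$-best response with $H(d^*)\le\varepsilon B$. The chosen document $d$ therefore satisfies

$$M_i(d,s_{-i})=U_i(d,s_{-i})-H(d)\ge(1-2\varepsilon)B.$$

Before the step, $M_i(s)\le U_i(s)<(1-3\varepsilon)B$. The step thus raises exposure by more than $\varepsilon B\ge\varepsilon(1-\varepsilon)\tau$. Exposure always lies in $[0,n\tau]$, which gives the bound on the number of steps.

If no fair step is available at $s$, then $s$ is a $3\varepsilon$-equilibrium. Lemma 5.1 gives $B_i(s)\ge(1-\varepsilon)\tau$ for all $i$. Hence

$$X(s)\ge(1-3\varepsilon)(1-\varepsilon)n\tau\ge(1-3\varepsilon)(1-\varepsilon)\varepsilon.\qquad∎$$

## E Omitted Proofs from Section 7

**Proof of Theorem 7.1.** In both parts we take a $\beta$-balanced enrichment from Lemma 3.2(1) and draw the documents $d_i\sim\sigma_i$ independently. Let $\rho_{iq}=\pi(\sigma_i,q)$, so that $\sum_i\rho_{iq}=\beta$ and $\sum_q\mu_q\rho_{iq}=\tau_i$.

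*Part 1.* Let $\beta=n\big(1-(1-\gamma)^{1/n}\big)\le\ln\frac1{1-\gamma}$. By the inequality of arithmetic and geometric means,

$$\mathbb E\,X(s)=\sum_q\mu_q\Big(1-\prod_i(1-\rho_{iq})\Big)\ge1-\Big(1-\frac\beta n\Big)^n=\gamma.$$

Hence some profile has exposure at least $\gamma$. By (1) and (2), every profile has $\sum_iB_i(s)\le\beta$. For the last assertion, take $\gamma=\varepsilon$ and use $(1-\varepsilon)\ln\frac1{1-\varepsilon}\le\varepsilon$.

*Part 2.* Let $\beta=\varepsilon/n$. A publisher with $\tau_i=0$ has $B_i(s)=0$ at every profile, so it is always best responding. For every other publisher,

$$\mathbb E\,U_i(s)\ge\mathbb E\,M_i(s)=\sum_q\mu_q\rho_{iq}\prod_{j\ne i}(1-\rho_{jq})\ge(1-\beta)\tau_i.$$

The random variables $1-U_i(s)/\tau_i$ are nonnegative by (1), and their sum has mean at most $n\beta=\varepsilon$. So at some profile each of them is at most $\varepsilon$. At that profile $U_i(s)\ge(1-\varepsilon)\tau_i\ge(1-\varepsilon)B_i(s)$ for all $i$, and by (2) the exposure is at least $(1-\varepsilon)\varepsilon/n$. ∎
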